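# Finite termination of the nonlinear conjugate gradient method with suitably chosen parameters for convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact line searches, the conjugate gradient method minimizes a strictly convex quadratic function of $n$ variables in at most $n$ steps. We prove that this bound is attainable for every convex function on $R^n$ with bounded level sets. From any starting point and any initial descent direction, there exist real parameters $\beta_k$ for which the usual two-term recursion with exact line searches arrives at a minimizer within $n$ steps. The directions that it generates satisfy the sufficient descent condition. No Lipschitz or curvature assumption is needed, and subgradients may replace gradients.

For a continuously differentiable nonconvex function whose gradient points outward at infinity, a stationary point can be reached within $n$ steps, provided that a step may end at any stationary point of the search line and descent is not required. The bound $n$ is sharp, and it fails for $n=2$ if the parameters must be nonnegative. The proof is topological and gives existence only: the parameters depend on the function and the initial data, and no formula for them is obtained.

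**Mathematics Subject Classification (2020)** 90C25 · 90C26 · 65K05 · 55R40

## 1 Introduction

Conjugate gradient methods are popular for large problems because they store only a few vectors. They originate in a finite termination theorem for quadratic functions. This paper determines how much of that theorem survives when the objective function is not quadratic.

The problem is

$$\min\{f(x)\mid x\in R^n\}. \tag{1.1}$$

Write $g=\nabla f$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_k=-g_k+\beta_kd_{k-1},\qquad k\ge2, \tag{1.3}$$

usually with $d_1=-g_1$. Classical choices of $\beta_k$ are due to Hestenes and Stiefel [1], Fletcher and Reeves [2], Polak and Ribière [3], and Liu and Storey [4]. Following Hager and Zhang [5], Liu and Wang [6] proposed

$$\beta_k^{\rm VLS}=\max\left\{-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}}-u\frac{\|y_{k-1}\|^2}{(g_{k-1}^Td_{k-1})^2}\,g_k^Td_{k-1},\ 0\right\}, \tag{1.4}$$

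where $y_{k-1}=g_k-g_{k-1}$ and $u>1/4$. They proved the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$ with $c>0$. For a bounded level set and a Lipschitz gradient, they also proved $\liminf\|g_k\|=0$ under the general Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.5}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k, \tag{1.6}$$

where $0<\delta<\sigma_1<1$ and $\sigma_2\ge0$.

On a strictly convex quadratic, with exact line searches and $d_1=-g_1$, all these formulas agree and the method stops within $n$ steps [1]. This property is easily lost. With another initial direction, convergence is usually only linear, even on a quadratic [7, 8]. On nonconvex functions the Polak–Ribière method can cycle [9]. With periodic restarts, termination is replaced by $n$-step quadratic convergence near a minimizer with positive definite Hessian [10]. On smooth strongly convex functions, the worst-case analysis in [11] finds no advantage of the Fletcher–Reeves and Polak–Ribière methods over steepest descent.

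Finite termination has been extended to some special classes. Modified formulas terminate on certain increasing functions of a quadratic [12, 13], whose level sets are still ellipsoids. Other algorithms terminate on homogeneous functions [14] and conic functions [15]. We know of no termination theorem for (1.2)–(1.3) on general convex functions.

The search for better formulas such as (1.4) thus leaves a basic question unanswered. Is termination lost because of the formula for $\beta_k$, or because one stored direction and one scalar per step are too little?

In this paper we show that the recursion itself is sufficient. For every convex function with bounded level sets, some choice of real parameters makes (1.2)–(1.3), with exact line searches, terminate within $n$ steps. This holds at singular minimizers, for nondifferentiable functions, and for every initial descent direction. We also prove a nonconvex version without descent. The parameters depend on $f$ globally, and we do not bound the work needed to find them. The result therefore identifies the best possible number of iterations, but it does not supply a practical replacement for (1.4).

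The proof follows the whole family of possible search lines and shows that each iteration raises a topological index of this family by one. The tools are classical. The index is of the kind introduced by Yang [16], Lemma 3.1 uses an argument familiar from parametrized Borsuk–Ulam theorems [17], and Lemma 3.2 is the usual computation for real Bott towers [18]. Their application to conjugate gradients is, to our knowledge, new.

Section 2 states the algorithm, the assumption and some elementary lemmas. Section 3 proves finite termination. Section 4 gives examples and shows the sharpness of the results.

## 2 The algorithm and its sufficient descent property

To treat the smooth and nonsmooth cases together, let $G(x)=\{g(x)\}$ if $f$ is continuously differentiable, and let $G(x)=\partial f(x)$ if $f:R^n\to R$ is convex. A point $z$ with $0\in G(z)$ is called a *zero* of $G$.

**Algorithm 2.1:**

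Step 1: Take $x_1\in R^n$, a nonzero $g_1\in G(x_1)$, and $d_1$ with $g_1^Td_1<0$. Put $k=1$.

Step 2: Choose $\alpha_k\in R$ and $g_{k+1}\in G(x_k+\alpha_kd_k)$ such that

$$g_{k+1}^Td_k=0. \tag{2.1}$$

Step 3: Put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

Step 4: Choose $\beta_{k+1}\in R$ and define $d_{k+1}$ by (1.3).

Step 5: Increase $k$ by one and return to Step 2.

Any sequence produced from the data of Step 1 is called a *run*. A run *terminates at $z$ in $m$ steps* if it stops with $x_{m+1}=z$. For nonsmooth $f$, the algorithm is an idealized conjugate subgradient method in the spirit of Wolfe [19].

For nonconvex functions we use the following condition.

**Assumption (A):** The map $g$ is continuous, and for every $\rho\ge0$ there is a number $r(\rho)>0$ such that

$$g(x)^T(x-w)>0\qquad\text{whenever }\|w\|\le\rho,\quad\|x\|\ge r(\rho). \tag{2.2}$$

All zeros of $g$ then lie in the ball of radius $r(0)$. If $g=\nabla f$, then $f$ increases along rays outside this ball, so it has a global minimizer.

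Recall that a differentiable $f$ is *pseudoconvex* if $g(x)^T(w-x)\ge0$ implies $f(w)\ge f(x)$. Assumption (A) holds for every continuously differentiable pseudoconvex function that tends to $+\infty$ at infinity. It also holds for $\frac12\|x\|^2+\phi(x)$ whenever $\nabla\phi$ is continuous and bounded.

**Lemma 2.1** Every run satisfies

$$g_k^Td_k=-\|g_k\|^2,\qquad k\ge2. \tag{2.3}$$

If $f$ is convex or pseudoconvex, then $x_{k+1}$ minimizes $f$ on the line $x_k+Rd_k$, and $\alpha_k\ge0$. If such an $f$ is differentiable, then $\alpha_k>0$ and $f(x_{k+1})<f(x_k)$.

**Proof.** Equation (2.3) follows from (1.3) and (2.1). By (2.1), the subgradient inequality or pseudoconvexity shows that $x_{k+1}$ minimizes $f$ on the line.

For convex $f$, the inequality $g_k^Td_k<0$ gives $f(x_k+\alpha d_k)>f(x_k)$ when $\alpha<0$. Hence $\alpha_k\ge0$. In the differentiable case $d_k$ is a descent direction, so $f(x_{k+1})<f(x_k)$. Pseudoconvexity then gives $\alpha_kg_k^Td_k<0$. □

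The range of $\beta_k$ is not compact. We compactify it by working with lines and allowing a line to be repeated, which corresponds to $\beta_k=\infty$.

For $0\le\varepsilon<1$, an *$\varepsilon$-chain of length $m$* for $G$ consists of lines $\ell_1,\dots,\ell_m$ with unit direction vectors $e_1,\dots,e_m$, where $\ell_1=x_1+Rd_1$, together with points $x_k$ and vectors $g_k$ satisfying

$$\begin{gathered}x_k\in\ell_{k-1}\cap\ell_k,\qquad 0\ne g_k\in G(x_k),\\ |g_k^Te_{k-1}|\le\varepsilon\|g_k\|,\qquad e_k\in\operatorname{span}\{e_{k-1},g_k\}\end{gathered} \tag{2.4}$$

for $2\le k\le m$. It *reaches* $z$ if $z\in\ell_m$. A $0$-chain is simply called a *chain*.

**Lemma 2.2** A zero $z$ of $G$ is reached by a chain of length at most $m$ if and only if some run terminates at $z$ in at most $m$ steps.

**Proof.** The search lines of a run form a chain. Conversely, take a chain that reaches $z$. If $\ell_k=\ell_{k-1}$, delete $\ell_k$, $x_k$ and $g_k$. The remaining data still form a chain that reaches $z$. We may therefore assume that consecutive lines are distinct.

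Suppose that $d_{k-1}$ is a nonzero multiple of $e_{k-1}$. By (2.4), $e_k=cg_k+c'd_{k-1}$ for some $c,c'$. Here $c\ne0$, because $\ell_k$ and $\ell_{k-1}$ are distinct lines through $x_k$. With $\beta_k=-c'/c$, the vector $d_k$ in (1.3) is a nonzero multiple of $e_k$. By induction, the points $x_k$ followed by $z$ form a run. □

We say that continuous maps $g^{(j)}:R^n\to R^n$ *approximate* $G$ if two conditions hold. First, they are bounded on each bounded set, uniformly in $j$. Second, whenever $x^{(j)}\to x$ and $g^{(j)}(x^{(j)})\to v$ along a subsequence, we have $v\in G(x)$.

**Lemma 2.3** Let $g^{(j)}$ approximate $G$, and let $\varepsilon_j\to0$ and $d_1^{(j)}\to d_1$. For each $j$, suppose that an $\varepsilon_j$-chain for $g^{(j)}$ has first line $x_1+Rd_1^{(j)}$, has length at most $m$, and reaches a point $z_j$. Assume that the points $x_k^{(j)}$ of these chains are uniformly bounded and that $z_j$ tends to a zero $z$ of $G$.

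Then either a chain for $G$ of length at most $m$ reaches $z$, or a chain for $G$ of length at most $m-1$ reaches some zero of $G$.

**Proof.** Pass to a subsequence on which the length is constant and $x_k^{(j)}$, $g_k^{(j)}$, $e_k^{(j)}$ converge to $x_k$, $g_k$, $e_k$. Put $\ell_k=x_k+Re_k$. Then $z$ lies on the last line, and for $k\ge2$,

$$x_k\in\ell_{k-1},\qquad g_k\in G(x_k),\qquad g_k^Te_{k-1}=0.$$

The vectors $e_{k-1},g_k,e_k$ are linearly dependent, since dependence is preserved in the limit. If $g_k\ne0$, the first two are independent, so (2.4) holds for this $k$.

If all $g_k$ are nonzero, we obtain the first alternative. Otherwise let $k\ge2$ be the first index with $g_k=0$. Then $\ell_1,\dots,\ell_{k-1}$ form a chain that reaches the zero $x_k$. □

## 3 Finite termination of the method

The idea is visible for $n=3$ and a smooth strictly convex $f$ with minimizer $z\notin\ell_1$. Turn the second line about $x_2$ through half a revolution in the plane $x_2+\operatorname{span}\{d_1,g_2\}$, starting and ending at $\ell_1$. The point $x_3$ and its gradient return to their initial values, while $e_2$ is reversed. Hence $\det(e_2,g_3,z-x_3)$ vanishes for some position of the line. In that position either $x_3=z$ or a third line can be aimed at $z$.

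In higher dimensions, cohomology replaces the intermediate value theorem. All base spaces below are manifolds, not necessarily compact, and $H^*$ denotes singular cohomology with coefficients in $Z_2$. We use three standard facts.

**(T1)** Stiefel–Whitney classes commute with pullback. The total class satisfies $w(F\oplus F')=w(F)w(F')$. It equals $1$ for a trivial bundle and $1+w_1(L)$ for a line bundle $L$ [20, Section 4].

**(T2)** Let $p:E\to B$ be a real line bundle, and let $E_0$ be the complement of its zero section. There is a class $U\in H^1(E,E_0)$ such that $c\mapsto p^*c\smile U$ is an isomorphism from $H^i(B)$ onto $H^{i+1}(E,E_0)$. This is the Thom isomorphism [20, Section 10].

**(T3)** Let $F$ be a real vector bundle of rank two over $B$. Let $q:P(F)\to B$ be the bundle of one-dimensional subspaces of its fibres, and let $L'\subset q^*F$ be the tautological line bundle. Then $H^*(P(F))$ is a free $H^*(B)$-module with basis $1,w_1(L')$. This follows from the Leray–Hirsch theorem [21, Theorem 4D.1].

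The first lemma says that a line search loses no cohomology, even if the step is not unique.

**Lemma 3.1** Let $p:E\to B$ be a real line bundle with a fibre metric. Let $s:E\to E$ be continuous and map each fibre into itself. Suppose that, for some $t>0$,

$$\langle s(v),v\rangle>0\qquad\text{whenever }\|v\|\ge t. \tag{3.1}$$

If $W\subset E$ is an open set containing all points at which $s$ vanishes, then $(p|_W)^*:H^*(B)\to H^*(W)$ is injective.

**Proof.** Put $O=s^{-1}(E_0)$ and $A=\{v\in E:\|v\|\ge t\}$. Then $O$ is open, $A\subset O$, and $W\cup O=E$.

Let $U_A\in H^1(E,A)$ be the restriction of $U$. The inclusion $A\subset E_0$ is a homotopy equivalence, so $c\mapsto p^*c\smile U_A$ is injective by (T2). By (3.1), the maps

$$v\mapsto(1-\lambda)s(v)+\lambda v,\qquad 0\le\lambda\le1,$$

form a homotopy of maps of pairs $(E,A)\to(E,E_0)$. Hence $s^*U\in H^1(E,O)$ restricts to $U_A$.

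Suppose that $p^*c$ vanishes on $W$, where $c\in H^i(B)$. Then $p^*c$ is the image of a class $\tilde c\in H^i(E,W)$. Since $W$ and $O$ are open,

$$\tilde c\smile s^*U\in H^{i+1}(E,W\cup O)=0.$$

The image of this product in $H^{i+1}(E,A)$ is $p^*c\smile U_A$. Therefore $c=0$. □

The second lemma describes the gain from one free parameter $\beta_k$.

**Lemma 3.2** Let $L\subset W\times R^n$ be a line bundle over $W$ with $w_1(L)^j\ne0$, where $j\ge0$. Let $h:W\to R^n$ be continuous, with $h(b)\notin L(b)$ for all $b$. Let $B'$ be the space of pairs $(b,\Lambda)$ in which $\Lambda$ is a one-dimensional subspace of $L(b)+Rh(b)$. Let $L'\subset B'\times R^n$ have fibre $\Lambda$ at $(b,\Lambda)$. Then

$$w_1(L')^{j+1}\ne0.$$

**Proof.** The planes $L(b)+Rh(b)$ form a bundle $F$, which is the sum of $L$ and a trivial line bundle. Moreover, $B'=P(F)$ and $L'$ is its tautological bundle. Write $q^*F=L'\oplus L''$, and put

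$$a=q^*w_1(L),\qquad a'=w_1(L'),\qquad a''=w_1(L'').$$

By (T1), $(1+a')(1+a'')=1+a$. Thus $a''=a+a'$ and $a'a''=0$, which gives $(a')^2=aa'$. Consequently $(a')^{j+1}=a^ja'$, and this is nonzero by (T3). □

**Lemma 3.3** Let $g:R^n\to R^n$ satisfy Assumption (A), and let $d_1\ne0$. Define

$$\rho_1=\|x_1\|,\qquad \rho_{k+1}=2\rho_k+r(\rho_k).$$

For every $z\in R^n$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-chain for $g$, with $\|x_k\|\le\rho_k$ for all its points $x_k$, that has one of the following properties:

(a) its length is at most $n-1$ and it reaches a zero of $g$;

(b) its length is $n$ and it reaches $z$.

**Proof.** Assume that no such $\varepsilon$-chain has property (a). For $k=1,\dots,n$ we construct a manifold $B_k$, a continuous map $\xi_k:B_k\to R^n$ with $\|\xi_k\|\le\rho_k$, and a line bundle $L_k\subset B_k\times R^n$ with two properties. Each line

$$\ell_k(b)=\xi_k(b)+L_k(b),\qquad b\in B_k,$$

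is the last line of an $\varepsilon$-chain of length $k$ obeying the stated bounds, and

$$w_1(L_k)^{k-1}\ne0. \tag{3.2}$$

For $k=1$, take a one-point space, with $\xi_1=x_1$ and $L_1=Rd_1$. Then (3.2) says that $1\ne0$ in $H^0(B_1)$.

Suppose that the construction is complete for some $k\le n-1$. Let $p:E\to B_k$ be the total space of $L_k$. For $(b,v)\in E$, put

$$h(b,v)=g(\xi_k(b)+v),$$

and let $s(b,v)$ be the orthogonal projection of $h(b,v)$ onto $L_k(b)$. Since (a) is excluded, $h$ never vanishes.

Put $t=\rho_k+r(\rho_k)$. If $\|v\|\ge t$, then $\|\xi_k(b)+v\|\ge r(\rho_k)$. By (2.2),

$$s(b,v)^Tv=g(\xi_k(b)+v)^Tv>0.$$

Thus (3.1) holds, and the open set

$$W=\{(b,v)\in E:\ \|v\|<t,\ \ \|s(b,v)\|<\varepsilon\|h(b,v)\|\}$$

contains all points at which $s$ vanishes. By Lemma 3.1 and (3.2), the pullback $L$ of $L_k$ to $W$ satisfies $w_1(L)^{k-1}\ne0$.

Since $\varepsilon<1$, we have $h(b,v)\notin L_k(b)$ on $W$. Apply Lemma 3.2, and call the resulting space and bundle $B_{k+1}$ and $L_{k+1}$. Then (3.2) holds for $k+1$. Define

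$$\xi_{k+1}(b,v,\Lambda)=\xi_k(b)+v,$$

so that $\|\xi_{k+1}\|\le\rho_k+t=\rho_{k+1}$. The point $\xi_k(b)+v$, the vector $h(b,v)$ and the line $\xi_k(b)+v+\Lambda$ extend the $\varepsilon$-chain belonging to $b$, as required by (2.4). This completes the construction.

Now suppose that $z\notin\ell_n(b)$ for all $b\in B_n$. Then $z-\xi_n(b)\notin L_n(b)$. Lemma 3.2, applied with $h=z-\xi_n$, gives a line bundle $L'\subset B'\times R^n$ with $w_1(L')^n\ne0$.

On the other hand, $L'$ is the pullback of the tautological bundle under a map from $B'$ to the projective space $RP^{n-1}$. Since $H^n(RP^{n-1})=0$, we must have $w_1(L')^n=0$. This contradiction proves (b). □

**Lemma 3.4** Suppose that maps $g^{(j)}$ approximate $G$ and satisfy Assumption (A) with the same function $r$. Let $z$ be a zero of $G$. Then either some run terminates in at most $n-1$ steps, or some run terminates at $z$ in $n$ steps.

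**Proof.** Apply Lemma 3.3 to $g^{(j)}$ and $z$, with $\varepsilon_j=1/(j+1)$. The bounds $\rho_k$ do not depend on $j$.

Suppose that (a) occurs infinitely often. The corresponding zeros $z_j$ have norm less than $r(0)$, so a subsequence converges to a zero of $G$. Lemma 2.3 gives a chain for $G$ of length at most $n-1$ that reaches a zero.

Otherwise (b) occurs infinitely often. Lemma 2.3, with $z_j=z$, gives either a chain of length at most $n$ that reaches $z$, or a chain of length at most $n-1$ that reaches a zero. In all cases the conclusion follows from Lemma 2.2. □

**Theorem 3.1** Let $f$ be continuously differentiable and let its gradient satisfy Assumption (A). For any data in Step 1 of Algorithm 2.1, the following statements hold.

(i) Some run terminates at a stationary point in at most $n$ steps.

(ii) If no run terminates in fewer than $n$ steps, then every stationary point, including every global minimizer, is the end of a run of $n$ steps.

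(iii) If $f$ is pseudoconvex, the run in (i) uses exact line minimizations with positive steps, decreases $f$ strictly, and ends at a global minimizer.

**Proof.** A stationary point exists because $f$ has a global minimizer. Lemma 3.4 with $g^{(j)}=g$ gives (i) and (ii). Lemma 2.1 and pseudoconvexity give (iii). □

In (i) and (ii), a step need only satisfy (2.1). For nonconvex $f$ it may be negative or increase the function value. Neither can happen for convex functions, and we now state the main result.

**Theorem 3.2** Let $f:R^n\to R$ be convex, with $\{x:f(x)\le f(x_1)\}$ bounded. Let $0\ne g_1\in\partial f(x_1)$ and $g_1^Td_1<0$.

Then there are $m\le n$, real numbers $\beta_2,\dots,\beta_m$, steps $\alpha_k\ge0$ and subgradients $g_k\in\partial f(x_k)$ such that the iteration (1.2)–(1.3) satisfies

$$f(x_{k+1})=\min_{\alpha\in R}f(x_k+\alpha d_k)\quad(1\le k\le m),\qquad f(x_{m+1})=\min_{x\in R^n}f(x),$$

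and $g_k^Td_k=-\|g_k\|^2$ for $2\le k\le m$. If $f$ is differentiable, then $g_k=\nabla f(x_k)$, every step is positive, and $f$ decreases strictly.

**Proof.** A convex function with a nonempty bounded level set tends to $+\infty$ at infinity. In particular, $G=\partial f$ has a zero.

Let $\psi$ be a smooth even probability density supported in the unit ball, and put

$$f^{(j)}(x)=\int f(x-v/j)\psi(v)\,dv,\qquad g^{(j)}=\nabla f^{(j)}.$$

The functions $f^{(j)}$ are smooth and convex, and they converge to $f$ uniformly on bounded sets. Since $f$ is Lipschitz on bounded sets, the maps $g^{(j)}$ are bounded there uniformly in $j$. Passing to the limit in

$$f^{(j)}(w)\ge f^{(j)}(x^{(j)})+g^{(j)}(x^{(j)})^T(w-x^{(j)})$$

shows that they approximate $G$.

Jensen's inequality gives $f^{(j)}\ge f$. Hence, for $\|w\|\le\rho$,

$$g^{(j)}(x)^T(x-w)\ge f^{(j)}(x)-f^{(j)}(w)\ge f(x)-\max_{\|v\|\le\rho+1}f(v).$$

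The right side is positive for large $\|x\|$ and does not depend on $j$. Thus Assumption (A) holds with a common function $r$.

By Lemma 3.4, some run terminates at a zero of $\partial f$ in at most $n$ steps. This zero is a global minimizer. The remaining statements follow from Lemma 2.1. □

For two common classes of functions, the steps of this run also satisfy the line search conditions of [6].

**Corollary 3.1** In Theorem 3.2, suppose that one of the following conditions holds:

(i) $f$ is a polynomial of degree $\nu$ and $\delta\le1/\nu^2$;

(ii) $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\delta\le\mu/(2L)$.

Then every step of the terminating run satisfies the general Wolfe conditions (1.5)–(1.6).

**Proof.** Condition (1.6) follows from (2.1). Put $\varphi(\alpha)=f(x_k+\alpha d_k)$ and $\Delta=\varphi(0)-\varphi(\alpha_k)$. We must show that $\Delta\ge\delta\alpha_k|\varphi'(0)|$.

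In case (i), we use Markov's inequality [22]: a polynomial $P$ of degree at most $\nu$ satisfies $\max|P'|\le(2\nu^2/\alpha_k)\max|P|$ on $[0,\alpha_k]$. Since $\varphi$ is monotone on this interval, $P=\varphi-\varphi(0)+\Delta/2$ satisfies $\max|P|=\Delta/2$. Hence $\alpha_k|\varphi'(0)|\le\nu^2\Delta$.

In case (ii), the assumptions give

$$\Delta\ge\frac{\varphi'(0)^2}{2L\|d_k\|^2},\qquad \alpha_k\le\frac{|\varphi'(0)|}{\mu\|d_k\|^2}.$$

Therefore $\Delta\ge\frac{\mu}{2L}\alpha_k|\varphi'(0)|$. □

**Remark 3.1** Suppose that $f$ in Theorem 3.2 is differentiable, and that a subspace $S$ satisfies $d_1\in S$ and $g(x_1+S)\subset S$. Applying the theorem on $x_1+S$ replaces $n$ by $\dim S$. For example, let $f(x)=\phi(Ax)+\frac\mu2\|x\|^2$, where $\phi$ is convex and differentiable and $\mu>0$. From $x_1=0$ and $d_1=-g_1$, at most $\operatorname{rank}A$ steps are needed.

## 4 Examples and sharpness of the results

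**Example 4.1 (singular test problems).** The experiments in [6] use $\delta=0.01$. For this value, Corollary 3.1 covers all convex polynomials of degree at most ten with bounded level sets. One of them is Powell's singular function [23],

$$f(a,b,c,d)=(a+10b)^2+5(c-d)^2+(b-2c)^4+10(a-d)^4.$$

Table 1 of [6] reports 40 iterations of (1.4) to obtain $\|g_k\|\le10^{-6}$ for this function, and 58 iterations for its extended version with up to 2000 variables.

By Theorem 3.2, some parameters give the exact minimizer of the first problem in at most four steps, under the same Wolfe conditions. The same holds for the extended problem from its standard starting point, which consists of identical blocks of four coordinates. To see this, apply Remark 3.1 to the subspace of vectors with identical blocks.

**Example 4.2 (the bound $n$ is sharp).** Let $f(x)=\frac12x^TAx$, where $A$ is diagonal with distinct positive entries. Let all coordinates of $x_1$ be nonzero, and take $d_1=-g_1$. For any parameters, $x_{m+1}=P(A)x_1$, where $P$ is a polynomial of degree at most $m$ with $P(0)=1$. If $x_{m+1}=0$, then $P$ has $n$ distinct roots. This classical argument shows that $m\ge n$.

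**Example 4.3 (negative parameters can be necessary).** Consider the strictly convex polynomial

$$f(s,t)=4(s+t)^2+(s-t)^4,\qquad x_1=(-3,-1).$$

Here $d_1=-g_1=(64,0)$. The exact line search gives $x_2=(\tau,-1)$, where $\tau$ is the unique real root of

$$2(\tau-1)+(\tau+1)^3=0.$$

Thus $0<\tau<1$ and $g_2=(0,-16(1-\tau))$. The direction $d_2=(64\beta_2,16(1-\tau))$ leads to the minimizer $(0,0)$ if and only if

$$\beta_2=-\tfrac14\tau(1-\tau)<0.$$

Hence Theorem 3.2 is false if the parameters are truncated at zero, as they are in (1.4).

**Example 4.4 (nonconvex runs may have to leave the level set).** Let $K>0$, and let $h$ be a smooth function with compact support such that $h(s)=\sin s$ on $[0,K]$. Put

$$f(s,t)=(t-h(s))^2+s^2/K^2,\qquad x_1=(K/2,\sin(K/2)).$$

The only stationary point is the origin. Assumption (A) holds, since $g(x)^Tx=2t^2+2s^2/K^2+O(1+|t|)$ and $\|g(x)\|=O(1+\|x\|)$.

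On the level set of $x_1$ we have $|t-h(s)|\le1/2$. The $s$-projection of a segment in this set cannot cover a subinterval of $[0,K]$ of length $3\pi$. Otherwise $t$, an affine function of $s$ along the segment, would alternate in sign at three consecutive extreme points of the sine function.

Thus any method whose steps stay entirely in the level set needs at least $K/(6\pi)$ steps to reach the origin. This restriction therefore cannot be added to Theorem 3.1(i).

The last result shows that, in a natural class of nonconvex functions, the situation of Theorem 3.1(ii) is typical. Let $\mathcal C$ be the Banach space of continuously differentiable functions $\phi$ on $R^n$ with finite norm $\sup|\phi|+\sup\|\nabla\phi\|$.

**Theorem 4.1** Fix $x_1$, and take $d_1=-g_1$. For all $\phi$ in an open dense subset of $\mathcal C$, the function $f(x)=\frac12\|x\|^2+\phi(x)$ has the following properties: $g_1\ne0$, no run terminates in fewer than $n$ steps, and every global minimizer is the end of a run of exactly $n$ steps. This run need not decrease $f$ at each step.

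**Proof.** Let $\mathcal O_m$ be the set of $\phi$ for which $g_1\ne0$ and no chain of length at most $m$ reaches a stationary point. By Lemma 2.2 and Theorem 3.1(ii), it suffices to prove that $\mathcal O_{n-1}$ is open and dense.

We first record a bound. Suppose that $\|\nabla\phi\|\le M$ everywhere. Let $x$ and $w$ lie on a line with unit direction $e$, and let $g(x)^Te=0$. Then $|x^Te|\le M$, while $x$ and $w$ have the same component orthogonal to $e$. Hence $\|x\|\le\|w\|+M$. By induction, in any chain,

$$x\in\ell_k,\quad g(x)^Te_k=0\quad\Longrightarrow\quad\|x\|\le\|x_1\|+kM. \tag{4.1}$$

Also, all stationary points satisfy $\|x\|\le M$.

*Openness.* Let $\phi_j\notin\mathcal O_m$ converge to $\phi$. If $g_1=0$ for $\phi$, then $\phi\notin\mathcal O_m$. Otherwise, for large $j$, a chain for $\phi_j$ of length at most $m$ reaches a stationary point. A subsequence of these points converges to a stationary point for $\phi$. By (4.1) and Lemma 2.3, $\phi\notin\mathcal O_m$. Thus every $\mathcal O_m$ is open.

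*Density.* The set $\mathcal O_0$ is dense. Let $1\le m\le n-1$ and $\phi\in\mathcal O_{m-1}$. We show that $\phi$ can be approximated by elements of $\mathcal O_m$.

Choose $M>\sup\|\nabla\phi\|$, and let $D$ be the closed ball about the origin of radius $\|x_1\|+nM$. By polynomial approximation in the $C^1$ norm and a cutoff, an arbitrarily small change of $\phi$ makes $f$ a polynomial near $D$. By Sard's theorem, a further small change, linear near $D$, makes its stationary points nondegenerate and hence finite in number. We may keep $\phi\in\mathcal O_{m-1}$ and $\|\nabla\phi\|<M$.

On a line $\ell_k$ of a chain, with $k\le n-1$, the function $g(x)^Te_k$ is a polynomial on the segment $\ell_k\cap D$. By (4.1), it is nonzero at the endpoints of this segment and outside it. It therefore has finitely many zeros on $\ell_k$.

The chains of length $k\le m$ thus form a semialgebraic set of dimension at most $k-1$, because each extension involves finitely many choices of a point and a circle of unit directions. Here we use the dimension theory of semialgebraic sets [24]. Let $V_k$ be the union of all lines in chains of length at most $k$, and put $V_0=\{x_1\}$. Then $\dim V_m\le m<n$, so $V_m$ has measure zero.

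No stationary point belongs to the closure of $V_{m-1}$. For $m=1$ this says that $g_1\ne0$. For $m>1$ it follows from (4.1), Lemma 2.3 and $\phi\in\mathcal O_{m-1}$. Choose a smooth function $\chi$ that equals one near every stationary point and has compact support disjoint from this closure. Put

$$f_v(x)=f(x-\chi(x)v),\qquad v\in R^n.$$

For small $v$, the map $x\mapsto x-\chi(x)v$ is a diffeomorphism. The stationary points of $f_v$ are then exactly the points $z+v$, where $z$ is a stationary point of $f$. Moreover, $f_v-f\to0$ in $\mathcal C$ as $v\to0$.

Since $f_v=f$ near $V_{m-1}$, the two functions have the same chains of length at most $m$. For almost every small $v$, none of the finitely many points $z+v$ lies in $V_m$. For these $v$, the function $f_v-\frac12\|x\|^2$ belongs to $\mathcal O_m$. Induction on $m$ completes the proof. □

Two questions remain open. We do not know whether, for convex functions, a number of steps depending only on $n$ suffices when all parameters must be nonnegative. Nor do we know whether the terminating parameters can be approximated at reasonable cost.
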